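# The Four-Fifths Law and Feasible Estimation of Dissipation in Brownian Semistationary Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a driftless Brownian semistationary process can obey Kolmogorov's four-fifths law, and what its power variations then measure. The kernel behaves like $x^\alpha$ at zero, and the noise is any continuous martingale with stationary increments and finite third moments. We show that the law, with a matching bound on the third absolute moment, is attainable if and only if $-1/6<\alpha<0$. This excludes Kolmogorov's own value $-1/6$. Throughout the interval we construct stationary square integrable volatilities for which the realised cubic variation converges to the dissipation with no scale factor. We then replace the volatility process by a lognormal cascade with leverage and prove a weak law for power variations of subcritical order $p\ge2$. The limits are mutually singular. For $-1/6<\alpha<-0.075$ this gives a causal model with a pathwise four-fifths law and the moment form of the refined similarity hypothesis. In this model the realised variance estimates a measure which is singular with respect to the dissipation.

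## 1 Introduction

A driftless *Brownian semistationary* ($\mathcal{BSS}$) process is a moving average

$$Y_t=\int_{-\infty}^t g(t-s)\sigma_s\,\mathrm dW_s$$

of Brownian noise, modulated by a stationary volatility $\sigma$. Barndorff-Nielsen and Schmiegel [5] proposed $\mathcal{BSS}$ processes as models for the velocity at a point in a turbulent flow. The kernel behaves like $x^\alpha$ near zero, and $\alpha=-1/6$ reproduces Kolmogorov's $5/3$ spectrum. When $\sigma$ is càdlàg, the *realised power variation*

$$V(Y,p;\Delta_n)(t)=\sum_{i=1}^{\lfloor t/\Delta_n\rfloor}|\Delta_i^nY|^p,\qquad \Delta_i^nY=Y_{i\Delta_n}-Y_{(i-1)\Delta_n},$$

converges after rescaling to a multiple of $\int_0^t|\sigma_s|^p\,\mathrm ds$ [3, 10]. The scale factor depends on the unknown kernel. Murray, Passeggeri, Veraart and Pakkanen [22] estimate it non-parametrically, apply the resulting feasible estimator in the inertial range of a turbulence dataset, and check it against $\alpha=-1/6$. The physical interest of the estimator is that its limit for $p=2$ is read as the energy dissipation, up to a constant [4].

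In the inertial range, however, dissipation is tied to the third moment. Kolmogorov's four-fifths law [18] states that $\mathbb E(Y_\Delta-Y_0)^3\sim-\frac45\bar\varepsilon\Delta$, where $\bar\varepsilon$ is the mean dissipation rate. Its local form [12, 14] suggests the *realised cubic variation*

$$C(Y;\Delta_n)(t)=\sum_{i=1}^{\lfloor t/\Delta_n\rfloor}(\Delta_i^nY)^3$$

as an estimator of $-\frac45$ times the accumulated dissipation. This statistic needs no scale factor and no long record. Can it have a non-zero limit for a $\mathcal{BSS}$ process? If so, is that limit proportional to the integrated squared volatility?

We answer the first question for power-like kernels, under the requirement $\mathbb E|Y_\Delta-Y_0|^3=O(\Delta)$. The four-fifths law is then attainable exactly when $-1/6<\alpha<0$ (Theorems 2.1 and 2.2). The bound $\alpha\ge-1/6$ is the familiar consequence of Hölder's inequality [15]. The exclusion of $-1/6$ itself comes from the martingale structure, and it holds with arbitrary leverage, that is, arbitrary dependence of the volatility on past noise.

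The answer to the second question is no, even for a cascade obeying Kolmogorov's refined theory [19]. We drive $Y$ by a Brownian motion run on a correlated lognormal clock, and prove a weak law for its power variations (Theorem 2.3). For one value of $\alpha$, fixed by the cascade, the cubic variation converges to a multifractal dissipation measure which also governs the higher structure functions (Theorem 2.4). The estimator of [22] remains consistent for $p=2$, but its limit and the dissipation are carried by disjoint sets of times. For subcritical $p>2$ it diverges, and we give a consistent replacement.

The closest earlier work is by Chevillard, Garban, Rhodes and Vargas [9]. They construct a non-causal multifractal field whose four-fifths law rests on a sign condition that is checked numerically. Other skewed multifractal processes use fractional noise with Hurst index above $1/2$ [1] or wavelet cascades [23]. The recent causal model [29] concentrates on scaling exponents and leaves skewness aside. The skewness results in these works concern moments, whereas inference from one record needs a pathwise law.

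Power variations of cascades are known to converge to cascades with a modified parameter [20, 21, 24]; see [28] for critical chaos. There the cascade is built in observation time, and any additional noise is independent of it. Here the noise is correlated with the cascade, the kernel is singular, and the observation grid is random on the time scale of the cascade.

Section 2 contains the model and the results. Section 3 discusses their use for turbulence, and Section 4 concludes. The longer proofs are collected in Section 5.

## 2 Model and theoretical results

### 2.1 Brownian semistationary processes

We call a continuous process $M=(M_t)_{t\in\mathbb R}$ with $M_0=0$ a *driver* if

- it has stationary increments, with $0<\mathbb E|M_t|^3<\infty$ for $t\neq0$;
- for $s<t$, the increment $M_t-M_s$ has zero mean given all increments up to time $s$.

We write $T$ for its quadratic variation, with $T_0=0$, and set

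$$Y_t=\int_{-\infty}^tg(t-s)\,\mathrm dM_s. \tag{2.1}$$

The driver is *classical* if $\mathrm dM=\sigma\,\mathrm dW$ with $\sigma\ge0$ stationary. Then $T_t=\int_0^t\sigma_s^2\,\mathrm ds$. In general $T$ still plays the part of the integrated squared volatility, but it may be singular. The correlation function of $Y$ is the same for all drivers.

### 2.2 Kernel functions

Throughout, $g$ vanishes on $(-\infty,0]$, is square integrable, and is continuously differentiable on $(0,\infty)$. We assume that, for some $\alpha\in(-\frac12,\frac12)$,

$$\lim_{x\downarrow0}x^{-\alpha}g(x)=1,\qquad |g'(x)|\le Cx^{\alpha-1}\quad(x>0). \tag{2.2}$$

The gamma kernel $x^\alpha e^{-\lambda x}$ is the main example.

### 2.3 The four-fifths law

We say that $Y$ *obeys the four-fifths law* if, for some $\bar\varepsilon>0$,

$$\mathbb E(Y_\Delta-Y_0)^3\sim-\tfrac45\bar\varepsilon\Delta\quad\text{and}\quad\mathbb E|Y_\Delta-Y_0|^3=O(\Delta)\qquad(\Delta\downarrow0). \tag{2.3}$$

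The second condition says that $C(Y;\Delta_n)$ has bounded expected total variation on bounded intervals. The sign in the first can be reversed by passing to $-M$. The model has no viscosity, so by the *dissipation* we mean $-\frac54$ times the limit of the cubic variation, when that limit exists.

**Theorem 2.1.** *Assume (2.2), let $M$ be a driver, and suppose that $\mathbb E|Y_\Delta-Y_0|^3=O(\Delta)$. If $\alpha\notin(-\frac16,0)$, then*

$$\mathbb E(Y_\Delta-Y_0)^3=o(\Delta).$$

*The same holds for $\alpha\in(-\frac16,0)$ if the driver is classical and $\mathbb E\sigma_0^3<\infty$.*

A drift $\int q(t-s)a_s\,\mathrm ds$ does not remove this obstruction if $q$ is integrable and of bounded variation and $a$ is bounded in $L^3$. Its increments are $O(\Delta)$ in $L^3$, so they do not affect (2.3).

### 2.4 Weak law for the cubic variation

Inside the interval the law can hold along the path, and the dissipation can be prescribed.

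**Theorem 2.2.** *Assume (2.2) with $\alpha\in(-\frac16,0)$. Let $W^0$ be a Brownian motion, let $\sigma^0>0$ be predictable with $\mathbb E(\sigma_0^0)^3<\infty$, and let $\varepsilon\ge0$ be bounded, continuous and adapted. Suppose that $\sigma^0$, $\varepsilon$ and the increments of $W^0$ are jointly stationary. For each $\delta>0$ there is a classical driver $\sigma\,\mathrm dW$, on an extension of the probability space, such that*

$$\sigma\ge\sigma^0,\qquad\mathbb E[\sigma_0^2-(\sigma_0^0)^2]<\delta,\qquad\mathbb E|Y_\Delta-Y_0|^3=O(\Delta),$$

*and, for every $t>0$, as $\Delta_n\to0$,*

$$C(Y;\Delta_n)(t)\xrightarrow{L^1}-\frac45\int_0^t\varepsilon_s\,\mathrm ds.$$

Taking $\varepsilon$ to be a positive constant, we conclude that *some driver gives (2.3) if and only if $-\frac16<\alpha<0$*.

The proof adds sparse skewed bursts to the noise, in the spirit of lacunary wavelet series [17]. Bursts of different sizes are unrelated, whereas turbulence is thought to be organised as a cascade. We turn to that case next.

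### 2.5 Cascade volatility

Fix an intermittency parameter $\kappa\in(0,1)$ and a leverage parameter $\rho\in[0,\frac14]$, and put $\gamma=\sqrt{2\kappa}$. Under a measure $\mathbb P_0$, let $B$ be a two-sided Brownian motion and let

$$X=\rho\,k*\dot B+X',\qquad k(x)=x^{-1/2}\mathbf 1_{(0,1)}(x).$$

Here $X'$ is an independent stationary centred Gaussian generalised process, chosen so that $X$ has covariance $\log_+(1/|u-v|)$.

To see that $X'$ exists, put $e(\omega)=\min(1,1/|\omega|)$. The Fourier transform of $\log_+(1/|u|)$ is $2\,\mathrm{Si}(\omega)/\omega$, which lies between $1.8e(\omega)$ and $4e(\omega)$. An integration by parts gives $|\hat k|^2\le16e$. Hence $X'$ has a spectral density between $0.8e$ and $4e$. In particular $C_c^\infty$ lies in its Cameron–Martin space, and

$$\operatorname{Var}\big(\dot B(\varphi_1)+X(\varphi_2)\big)\asymp\|\varphi_1\|_{L^2}^2+\|\varphi_2\|_{H^{-1/2}}^2. \tag{2.4}$$

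For $\theta^2<2$ let $A_\theta(\mathrm du)=\exp(\theta X_u-\frac{\theta^2}2\mathbb E_0X_u^2)\,\mathrm du$ be the Gaussian multiplicative chaos. Write $A=A_\gamma$ and $A(u)=\int_0^uA(\mathrm dv)$. Let $\vartheta_u$ move the origin to $u$. We work under the Palm measure $\mathbb P$ of $A$, which is characterised by

$$\mathbb E_0\int\Phi(u)\circ\vartheta_u\,A(\mathrm du)=\int\mathbb E\,\Phi(u)\,\mathrm du \tag{2.5}$$

for measurable processes $\Phi\ge0$. We use the following standard facts [7, 25, 26].

1. $A_\theta$ has mean measure $\mathrm du$ under $\mathbb P_0$, no atoms and full support. Its restriction to an interval depends only on $X$ there. Adding a continuous function $x$ to $X$ multiplies it by $e^{\theta x}$.
2. For a bounded interval $J$, $\mathbb E_0A_\theta(J)^q<\infty$ for all real $q<2/\theta^2$, including negative $q$.
3. Any two of the measures $A_\theta$ are almost surely mutually singular, being carried by points of different thickness.
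4. By Girsanov's theorem, for parameters $\theta\le0$ and $\theta=\gamma$, the joint law of $B$ and the $A_\theta$ under $\mathbb P$ is the joint law under $\mathbb P_0$ of

$$B_u+\gamma\rho\int_0^uk(-v)\,\mathrm dv\qquad\text{and}\qquad(|u|\wedge1)^{-\gamma\theta}A_\theta(\mathrm du). \tag{2.6}$$

The *cascade driver* is

$$M_t=B(T_t),\qquad T=A^{-1}.$$

For $p\ge2$ let $z_p$ be the positive root of $\psi(z)=p/2$, where $\psi(z)=(1-\kappa)z+\kappa z^2$, and put

$$\zeta_p=z_p+\alpha p,\qquad\theta_p=\gamma(1-z_p),\qquad p_c=4+2\kappa^{1/2}+2\kappa^{-1/2}.$$

We call $p\in[2,p_c)$ *subcritical*, which is equivalent to $\theta_p^2<2$. For such $p$ define

$$\mu_p(t)=A_{\theta_p}\big((0,T_t]\big).$$

Note that $z_2=1$ and $\mu_2=T$.

The equation for $z_p$ is the KPZ relation [6], which Eling and Oz [13] proposed for turbulence on physical grounds. The covariance of $X$ is that of Bacry and Muzy [2]. Power-law leverage kernels appear in [1], and cascade clocks which depend on the Brownian path appear in [11].

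**Proposition 2.1.** *Under $\mathbb P$, the process $M$ is a driver with quadratic variation $T$, and $T_1$ has an exponential tail. For subcritical $p$, the pair $(M,\mu_p)$ has stationary increments, $\mathbb E\mu_p(t)=t$, and $\mu_p(t)/t\to1$ almost surely as $t\to\infty$.*

*Proof.* For bounded $F$, (2.5) gives $n\,\mathbb EF=\mathbb E_0\int_0^{A(n)}F\circ\vartheta_{T_r}\,\mathrm dr$. Replacing $F$ by $F\circ\vartheta_{T_t}$ shifts the range of integration by $t$. Dividing by $n\to\infty$ shows that $\vartheta_{T_t}$ preserves $\mathbb P$, which gives stationarity.

Now use (2.6). Sets at distance one carry independent masses, so $\mathbb P(T_1>2n)\le\mathbb P_0(A(1)<1)^n$. For the same reason $A_\theta((0,u])/u\to1$. Hence $\mu_p(t)/t\to1$, and the ergodic theorem gives the mean.

The drift in (2.6) vanishes for $u\ge0$. For $t\ge0$, $T_t$ is a stopping time of the filtration generated by $X'$ and $(B_v)_{v\le u}$, in which $(M_t)_{t\le0}$ is known at time zero. Optional stopping and stationarity complete the proof. ∎

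### 2.6 Infeasible weak law

**Theorem 2.3.** *Assume (2.2), let $M$ be the cascade driver, and let $2\le p<p_c$ with $\zeta_p>0$. Then $\mathbb E|Y_\Delta-Y_0|^p\sim c_p\Delta^{\zeta_p}$ for some $c_p\in(0,\infty)$. Along any sequence $\Delta_n\to0$,*

$$\Delta_n^{1-\zeta_p}V(Y,p;\Delta_n)(t)\longrightarrow c_p\,\mu_p(t),$$

*in $L^1$ for each $t$, and uniformly on compacts in probability. Any two of the measures $\mathrm d\mu_p$ are almost surely singular with respect to each other and to Lebesgue measure.*

The condition $\zeta_p>0$ is automatic when $\alpha\ge-\frac14$. Indeed $\zeta_p=z_p\{1+2\alpha+2\alpha\kappa(z_p-1)\}$ and $0\le\kappa(z_p-1)<1$.

### 2.7 Feasible weak law

Given $N$ increments, define

$$\hat\tau_{n,p}=\Big(\frac1N\sum_{i=1}^N|\Delta_i^nY|^p\Big)^{1/p}.$$

The non-parametric scale factor of [22] is $\hat\tau_{n,2}$, and it is used there for every power. In a cascade each power needs its own.

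**Proposition 2.2.** *Under the assumptions of Theorem 2.3, let $\Delta_n\to0$ and $N\Delta_n\to\infty$, at any rates. Then*

$$\Delta_n\hat\tau_{n,p}^{-p}\,V(Y,p;\Delta_n)(t)\xrightarrow{\mathbb P}\mu_p(t).$$

*For $p>2$ and $t>0$, the statistic $\Delta_n\hat\tau_{n,2}^{-p}V(Y,p;\Delta_n)(t)$ tends to infinity in probability, at the rate $\Delta_n^{z_p-p/2}$.*

*Proof.* Cut the sample into blocks of $\lfloor1/\Delta_n\rfloor$ increments. On each block, $\Delta_n^{1-\zeta_p}\sum|\Delta_i^nY|^p$ differs from the increment of $c_p\mu_p$ by $o(1)$ in $L^1$. By stationarity this is uniform over blocks, and the last incomplete block contributes $O(1)$. Dividing by $N\Delta_n$ and using Proposition 2.1 gives $\Delta_n^{-\zeta_p}\hat\tau_{n,p}^p\to c_p$ in probability. Both claims follow, since $\zeta_p-p\zeta_2/2=z_p-p/2<0$ for $p>2$. ∎

### 2.8 Estimation of the dissipation

We now tune the cascade so that $\zeta_3=1$. With $b=-3\alpha$ this means $z_3=1+b$, that is,

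$$\kappa=\frac{1/2-b}{b(1+b)}. \tag{2.7}$$

This value lies in $(0,1)$ when $-\frac16<\alpha<\alpha_*$, where $\alpha_*=(1-\sqrt{3/2})/3\approx-0.0749$.

**Theorem 2.4.** *Assume (2.2) with $-\frac16<\alpha<\alpha_*$. Let $M$ be the cascade driver with $\kappa$ as in (2.7) and $0<\rho\le\frac14$. Then $Y$ has a continuous version, and there is $\bar\varepsilon>0$ such that $D=\bar\varepsilon\mu_3$ has the following properties.*

*(i) $Y$ obeys (2.3), and for every $t>0$, as $\Delta_n\to0$,*

$$-\tfrac54\,C(Y;\Delta_n)(t)\xrightarrow{L^1}D(t).$$

*(ii) For $2\le p<p_c$ there is $C_p\in(0,\infty)$ with*

$$\mathbb E|Y_\Delta-Y_0|^p\sim C_p\,\mathbb E\big[D(\Delta)^{p/3}\big]\qquad(\Delta\downarrow0).$$

*(iii) Almost surely, $\mathrm dD$ and the volatility measure $\mathrm dT$ are mutually singular.*

Part (ii) is the moment form of the refined similarity hypothesis [19]. The same measure therefore appears in both relations by which dissipation is recognised in the inertial range. The estimator in (i) uses only the observations in $[0,t]$ and involves none of $g$, $\alpha$, $\kappa$ and $\rho$.

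## 3 Application to turbulence

Under (2.7) the smoothness parameter determines all the exponents. Measured values of $\zeta_2$ are close to $0.70$ [15], which corresponds to $\alpha=-0.15$. Then $\kappa\approx0.0766$ and $p_c\approx11.8$. Table 1 compares the resulting exponents with the formula of She and Lévêque [27], a standard summary of the measurements.

| $p$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| $\zeta_p$ for $\alpha=-0.15$ | 0.700 | 1 | 1.274 | 1.527 | 1.761 | 2.182 |
| She–Lévêque | 0.696 | 1 | 1.280 | 1.538 | 1.778 | 2.211 |
| $p/3$ | 0.667 | 1 | 1.333 | 1.667 | 2 | 2.667 |

*Table 1: Exponents of the structure functions, computed from the respective formulas.*

The analysis in [22] finds that the non-parametric estimate for $p=2$ is stable across sampling frequencies. Proposition 2.2 shows that a cascade produces the same stability in the limit. Stability is therefore no evidence that the estimate is the dissipation. A comparison of powers is more informative. For $\alpha=-0.15$, the same estimator grows like $\Delta_n^{-0.05}$ for $p=3$ and like $\Delta_n^{-0.126}$ for $p=4$, while under the assumptions of [22] it converges.

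## 4 Conclusion

For kernels satisfying (2.2), a moving average of a driver can obey (2.3) exactly when $-1/6<\alpha<0$. In that range there are models whose dissipation is estimated from a single finite record, with no scale factor. For the cascade driver we have identified the limits of the subcritical power variations of order at least two, and found that volatility and dissipation are mutually singular. Our limit theorems are laws of large numbers. We have not proved a central limit theorem for the cubic variation, so confidence intervals for the dissipation remain open.

## 5 Proofs

We write $\Delta$ for $\Delta_n$, assume $\Delta\le1$, and let $C$ denote constants which may change from line to line. BDG stands for the Burkholder–Davis–Gundy inequalities, combined with Doob's inequality where needed.

### 5.1 Two lemmas on the kernel

Put $I_\Delta(f;t)=\int f((r-t)/\Delta)\,\mathrm dM_r$ and $I_\Delta(f)=I_\Delta(f;0)$. Then

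$$Y_{t+\Delta}-Y_t=\Delta^\alpha I_\Delta(h_\Delta;t),\qquad h_\Delta(x)=\Delta^{-\alpha}\{g(\Delta(1-x))-g(-\Delta x)\}.$$

By (2.2), $|h_\Delta|\le Ch^*$. Here $h^*(x)$ equals $(1-x)^\alpha$ on $[0,1)$, $1+|x|^\alpha$ on $[-1,0)$, $|x|^{\alpha-1}$ for $x<-1$, and zero for $x\ge1$.

Partition $(-\infty,1)$ into intervals $J$. Take unit intervals to the left of $-1$, and the intervals $[c-2^{-j},c-2^{-j-1})$ for $j\ge0$ and $c\in\{0,1\}$. On each $J$, $h_\Delta$ converges uniformly to

$$h(x)=(1-x)_+^\alpha-(-x)_+^\alpha.$$

Fix compactly supported dyadic step functions $f_m$ with $|f_m|\le Ch^*$ which also converge to $h$ uniformly on each $J$.

**Lemma 5.1.** *Let $p\ge2$, $z>0$ and $z+\alpha p>0$. Suppose that $\mathbb ET_t^{p/2}\le Ct^z$ for $t\le1$. Then $\|I_\Delta(h_\Delta)\|_p=O(\Delta^{z/p})$ and*

$$\lim_{m\to\infty}\limsup_{\Delta\to0}\Delta^{-z/p}\|I_\Delta(h_\Delta-f_m)\|_p=0.$$

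*Proof.* BDG and Minkowski's inequality give

$$\|I_\Delta(f)\|_p^2\le C\sum_J\|T_{\Delta|J|}\|_{p/2}\sup_Jf^2\le C\Delta^{2z/p}\sum_J|J|^{2z/p}\sup_Jf^2. \tag{5.1}$$

The last sum is finite for $f=h^*$. Both claims follow, the second by dominated convergence. ∎

We pass from such bounds to powers by Hölder's inequality, in the form

$$\mathbb E|U_\pm^p-V_\pm^p|\le p\,(\|U\|_p+\|V\|_p)^{p-1}\|U-V\|_p. \tag{5.2}$$

The next lemma shows that the kernel cannot cancel the skewness of the driver.

**Lemma 5.2.** *Let $-\frac16\le\alpha<0$ and $b=-3\alpha$. Suppose that $\mathbb ET_t^{3/2}=O(t^{1+b})$ and $t^{-1-b}\mathbb EM_t^3\to-c$ as $t\downarrow0$. Then $\mathbb E|Y_\Delta-Y_0|^3=O(\Delta)$ and*

$$\Delta^{-1}\mathbb E(Y_\Delta-Y_0)^3\to-cK_\alpha,$$

*where $K_\alpha>0$ depends only on $\alpha$.*

*Proof.* The bound follows from Lemma 5.1. Put $E_3(t)=\mathbb EM_t^3$, and let $d_j$ be consecutive increments of $M$ of length $t$. A product of three of them has mean zero if its largest index occurs only once. Thus

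$$\mathbb E\Big(\sum_ja_jd_j\Big)^3=E_3(t)\sum_ja_j^3+3\sum_{i<j}a_ia_j^2\,\mathbb E[d_0d_{j-i}^2].$$

Taking all $a_j=1$ and forming second differences gives

$$3\,\mathbb E[d_0d_j^2]=E_3((j+1)t)-2E_3(jt)+E_3((j-1)t).$$

For a dyadic step function $f$ it follows that

$$\Delta^{-1-b}\,\mathbb EI_\Delta(f)^3\to-c\,b(1+b)\,\mathcal J(f),\qquad\mathcal J(f)=\iint_{x<y}f(x)f(y)^2(y-x)^{b-1}\,\mathrm dx\,\mathrm dy.$$

We have $\mathcal J(h^*)<\infty$, because the integral in $x$ is bounded and $h^*\in L^2$. Hence $\mathcal J(f_m)\to\mathcal J(h)$. By Lemma 5.1 and (5.2), the claimed limit holds with $K_\alpha=b(1+b)\mathcal J(h)$.

It remains to show that $\mathcal J(h)>0$. Put $\beta=-\alpha\in(0,\frac16]$. Beta integrals give

$$\Psi(x):=\int_0^\infty\{(x+u)_+^{-\beta}-u^{-\beta}\}u^{3\beta-1}\,\mathrm du=-e_+x_+^{2\beta}-e_-x_-^{2\beta},$$

where

$$e_+=-\frac{\Gamma(3\beta)\Gamma(-2\beta)}{\Gamma(\beta)}>0,\qquad e_-=-\frac{\Gamma(1-\beta)\Gamma(-2\beta)}{\Gamma(1-3\beta)},\qquad\frac{e_-}{e_+}=\frac{\sin3\pi\beta}{\sin\pi\beta}\ge2.$$

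After the reflection $x\mapsto1-x$,

$$\mathcal J(h)=\int_0^\infty\{x^{-\beta}-(x-1)_+^{-\beta}\}^2\{\Psi(x)-\Psi(x-1)\}\,\mathrm dx.$$

Split the integral at $x=1$ and put $\phi(w)=(1-w^{-1})^2(w^2-1)$. Then

$$\frac{\mathcal J(h)}{e_+}=\frac{e_-}{e_+}\int_0^1\Big(\frac{1-x}x\Big)^{2\beta}\mathrm dx-1-\int_0^\infty\phi\big((1+1/y)^\beta\big)\,\mathrm dy.$$

The first integral is at least one, by Jensen's inequality. Since $\phi'(w)=2(w-1)(w^3-1)/w^3$ and $1/\beta\ge6$, the second equals

$$\int_1^\infty\frac{\phi'(w)}{w^{1/\beta}-1}\,\mathrm dw\le2\int_1^\infty\frac{w-1}{w^6}\,\mathrm dw=\frac1{10}.$$

Thus $\mathcal J(h)\ge0.9\,e_+>0$. ∎

### 5.2 Proof of Theorem 2.1

*The case $\alpha\ge0$.* Since $T$ is continuous, dominated convergence gives

$$n\,\mathbb ET_{1/n}^{3/2}\le\mathbb E\Big[T_1\max_{i\le n}(T_{i/n}-T_{(i-1)/n})^{1/2}\Big]\to0.$$

So $\mathbb ET_\Delta^{3/2}=o(\Delta)$. As $h^*$ is bounded, we may use the first inequality of (5.1) with unit intervals only. This gives $\mathbb E|Y_\Delta-Y_0|^3\le C\Delta^{3\alpha}\mathbb ET_\Delta^{3/2}=o(\Delta)$.

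*The case $\alpha\le-\frac16$.* For small $\Delta$ we have $h_\Delta\ge\frac12$ on $[0,1)$. BDG and Jensen's inequality give constants $c,c'>0$ with

$$\mathbb E|Y_\Delta-Y_0|^3\ge c\,\Delta^{3\alpha}\,\mathbb ET_\Delta^{3/2}\ge c'\Delta^{3\alpha+3/2}.$$

The hypothesis therefore forces $\alpha=-\frac16$ and $\|T_\Delta\|_{3/2}=O(\Delta)$.

The dyadic difference quotients of $T$ on $[-1,1]$ now form a martingale bounded in $L^{3/2}(\mathbb P\otimes\mathrm dt)$. They converge in that space, so $\mathrm dT=v\,\mathrm dt$ on $[-1,1]$ with $v\in L^{3/2}(\mathbb P\otimes\mathrm dt)$. Extend $v$ by zero. By stationarity and the continuity of translations, for $t\le\frac12$,

$$\mathbb E|T_t+T_{-t}|^{3/2}=\mathbb E\int_{-1/2}^{1/2}\Big|\int_r^{r+t}(v_x-v_{x-t})\,\mathrm dx\Big|^{3/2}\mathrm dr\le t^{3/2}\,\mathbb E\int|v_x-v_{x-t}|^{3/2}\,\mathrm dx=o(t^{3/2}).$$

The process $M^3-3MT$ is a martingale on $[0,\infty)$, and $T_{-t}$ is known at time zero. Hence

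$$|\mathbb EM_t^3|=3\,\big|\mathbb E[M_t(T_t+T_{-t})]\big|\le3\|M_t\|_3\|T_t+T_{-t}\|_{3/2}=o(t^{3/2}).$$

Lemma 5.2 with $c=0$ gives the claim.

*The classical case.* If $\mathbb E\sigma_0^3<\infty$, Lemma 5.1 applies with $p=3$ and $z=\frac32$. So $\mathbb E|Y_\Delta-Y_0|^3=O(\Delta^{3\alpha+3/2})$, which is $o(\Delta)$ for $\alpha>-\frac16$. ∎

### 5.3 Proof of Theorem 2.2

*Construction.* Put $b=-3\alpha\in(0,\frac12)$. For a Brownian motion $B'$ let $Z=\int\varsigma\,\mathrm dB'$, where $\varsigma=1$ on $(0,\frac12]$, $\varsigma=\mathbf 1\{B'_{1/2}<0\}$ on $(\frac12,1]$, and $\varsigma=0$ elsewhere. For $y<\frac12<y'$,

$$\mathbb E(Z_{y'}-Z_y)^3=3\big((y'\wedge1)-\tfrac12\big)\,\mathbb E\big[(B'_{1/2}-B'_{y\vee0});\,B'_{1/2}<0\big]<0.$$

All other increments are symmetric. So $G(r)=\int\mathbb E(Z_{y+r}-Z_y)^3\,\mathrm dy$ is negative, with $|G(r)|\le C\min(r^{3/2},r)$. Hence

$$c_0=-\int_0^\infty r^{-2-b}G(r)\,\mathrm dr\in(0,\infty).$$

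Choose $\lambda$ with $\lambda c_0K_\alpha=\frac45$.

Conditionally on the original space, let $(x_j,\ell_j)$ be a Poisson process on $\mathbb R\times(0,\ell_0)$ with intensity $\lambda\varepsilon_x\ell^{-1-b}\,\mathrm dx\,\mathrm d\ell$. Mark its points with independent copies $(Z^j,\varsigma^j)$ of $(Z,\varsigma)$, and set

$$\mathrm dM_t=\sigma_t^0\,\mathrm dW_t^0+\sum_j\ell_j^{2b/3}\,\mathrm dZ^j_{(t-x_j)/\ell_j}.$$

Reveal $(x_j,\ell_j)$ at time $x_j$, and reveal each burst as it proceeds. The summands are then orthogonal continuous martingales, and $\mathrm dT=\sigma^2\,\mathrm dt$ with

$$\sigma_t^2=(\sigma_t^0)^2+\sum_j\ell_j^{4b/3-1}\varsigma^j_{(t-x_j)/\ell_j}.$$

The last sum has mean at most $C\ell_0^{b/3}$, which is below $\delta$ for small $\ell_0$. In particular the series for $M$ converges in $L^2$, locally uniformly. By Lévy's characterisation, $\mathrm dW=\sigma^{-1}\mathrm dM$ defines a Brownian motion.

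*Moments.* For a Poisson sum of non-negative terms, Mecke's formula and Jensen's inequality give

$$\mathbb E\Big(\sum U_j\Big)^{3/2}\le\mathbb E\sum U_j^{3/2}+\Big(\mathbb E\sum U_j\Big)^{3/2}.$$

A burst adds at most $\ell^{4b/3}\min(1,t/\ell)$ to $T_t$, and only if $-\ell<x<t$. So the bursts with lengths in a set $\mathcal L$ contribute a quadratic variation $T^{\mathcal L}$ with

$$\mathbb E(T_t^{\mathcal L})^{3/2}\le Ct^{1+b}\int_{\mathcal L/t}\min(y^{b-1},y^{b-3/2})\,\mathrm dy+Ct^{3/2}. \tag{5.3}$$

The integral over $(0,\infty)$ is finite, and the $\sigma^0$ term contributes $O(t^{3/2})$. Thus $M$ is a driver with $\mathbb ET_t^{3/2}=O(t^{1+b})$. Lemma 5.1 gives $\mathbb E|Y_\Delta-Y_0|^3=O(\Delta)$.

The third moment of a Poisson sum of centred terms is the integral of their third moments. For the bursts alone, with $\varepsilon\equiv1$, this gives

$$\mathbb EM_t^3=\lambda\int_0^{\ell_0}\ell^bG(t/\ell)\,\mathrm d\ell\sim-\lambda c_0t^{1+b}.$$

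In this case Lemma 5.2 yields $\mathbb E(Y_\Delta-Y_0)^3\sim-\frac45\Delta$.

*Weak law.* Fix $m$ and $K>1$. Let $\xi_i=\Delta^{-b}I_\Delta(f_m;(i-1)\Delta)^3$, computed only from the bursts with $\Delta/K\le\ell\le K\Delta$. By Lemma 5.1, (5.2) and (5.3),

$$\lim_{m\to\infty}\limsup_{K\to\infty}\limsup_{\Delta\to0}\Delta^{-1}\mathbb E\big|(\Delta_i^nY)^3-\xi_i\big|=0. \tag{5.4}$$

Condition on the original space. Then $\xi_i$ depends only on bursts starting within $C\Delta$ of $i\Delta$. Their number is Poisson with mean $O(\Delta^{1-b})$, and each contributes a centred term of order $\Delta^{2b/3}$ in $L^6$. So the $\xi_i$ have a bounded range of dependence and second moments $O(\Delta^{1+b})$. The conditional variance of $\sum_{i\le t/\Delta}\xi_i$ is therefore $O(\Delta^b)$.

The conditional mean of $\xi_i$ is linear in $\varepsilon$. Let $e_\Delta$ be its value for $\varepsilon\equiv1$. It then equals $\varepsilon_{i\Delta}e_\Delta$, up to $C\Delta$ times the oscillation of $\varepsilon$ within $C\Delta$ of $i\Delta$. By (5.4) for $\varepsilon\equiv1$, the ratio $e_\Delta/\Delta$ tends to $-\frac45$ in the same iterated limit. Summing over $i$ and using the boundedness and continuity of $\varepsilon$ completes the proof. ∎

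### 5.4 Small-scale behaviour of the cascade

Let $0<r\le1$, and let $\Omega_r\sim N(0,\log(1/r))$ be independent of everything else. On an interval of length one containing the origin, a comparison of covariances under $\mathbb P_0$ gives

$$(r^{-1/2}B_{ru},\,X_{ru})_u\overset d=(B_u,\,X_u+\Omega_r)_u. \tag{5.5}$$

Under this identity $A_\theta(r\,\cdot)$ corresponds to $r^{1+\theta^2/2}e^{\theta\Omega_r}A_\theta$.

By (2.6), the same scaling of $B$ and the $A_\theta$ holds on $[0,1]$ under $\mathbb P$, with an extra factor $r^{-\gamma\theta}$. For $r=e^{-t}$ the factor for $A$ is then $e^{-L_t}$, where $L_t\sim N((1-\kappa)t,2\kappa t)$. The factor for $A_{\theta_3}$ is $e^{-(1-z_3)L_t-3t/2}$.

By (2.6) and the negative moments of $A$, for all $\delta>0$ and $j\ge1$,

$$\mathbb P(T_\Delta>\delta)=\mathbb P(A(\delta)<\Delta)=O(\Delta^j). \tag{5.6}$$

Put $M^{r,\Delta}(y)=M_{r+y\Delta}-M_r$ for $y\in[0,1]$. The *shape* of the window $[0,\Delta]$ is

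$$\chi_\Delta=(\chi_\Delta^1,\chi_\Delta^2,\chi_\Delta^3)=\bigg(\frac{M^{0,\Delta}}{T_\Delta^{1/2}},\ \Big(\frac{T_{y\Delta}}{T_\Delta}\Big)_{y\in[0,1]},\ \frac{\mu_3(\Delta)}{\Delta^{1-z_3}T_\Delta^{3/2}}\bigg).$$

**Lemma 5.3.** *Let $p\ge2$, $s=p/2$, $z=z_p$ and $w(v)=\min(1,\log_+(1/v))$. For measurable $f\ge0$, as $\Delta\downarrow0$,*

$$\Delta^{-z}\,\mathbb E\big[T_\Delta^s\,w(T_\Delta)f(\chi_\Delta)\big]\ \uparrow\ \nu_p(f):=\frac1{\psi'(z)}\,\mathbb E\int_{A(1/e)}^{A(1)}r^{-z-1}T_r^sf(\chi_r)\,\mathrm dr.$$

*The measure $\nu_p$ is finite. If $|f(\chi)|\le C(1+\|\chi^1\|_\infty^p)$, then $f$ is $\nu_p$-integrable and $\Delta^{-z}\mathbb E[T_\Delta^sf(\chi_\Delta)]\to\nu_p(f)$.*

*Proof.* We have $w(v)=\int_0^\infty\mathbf 1\{e^{-1}\le e^tv\le1\}\,\mathrm dt$. On $\{T_\Delta\le e^{-t}\}$, scaling by $e^{-t}$ turns $(e^tT_\Delta,\chi_\Delta)$ into $(T_r,\chi_r)$ with $r=\Delta e^{L_t}$. Hence

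$$\mathbb E[T_\Delta^sw(T_\Delta)f(\chi_\Delta)]=\int_0^\infty e^{-st}\,\mathbb EG(\Delta e^{L_t})\,\mathrm dt,\qquad G(r)=\mathbb E[T_r^sf(\chi_r);\,e^{-1}\le T_r\le1].$$

The resolvent of Brownian motion with drift is

$$\int_0^\infty e^{-st}\,\mathbb P(L_t\in\mathrm dx)\,\mathrm dt=\frac{e^{-zx}}{\psi'(z)}\min\big(1,e^{\psi'(z)x/\kappa}\big)\,\mathrm dx.$$

So the expression in the lemma equals

$$\frac1{\psi'(z)}\int_0^\infty\min\big(1,(r/\Delta)^{\psi'(z)/\kappa}\big)\,r^{-z-1}G(r)\,\mathrm dr,$$

which increases to $\nu_p(f)$. Moreover $\nu_p(1)\le C\,\mathbb EA(1/e)^{-z}<\infty$.

For $f$ of the stated growth, $T_\Delta^sf(\chi_\Delta)$ is bounded in $L^2$. By (5.6), removing $w$ then costs $O(\Delta^j)$ for every $j$. In particular $\mathbb ET_\Delta^s\sim\nu_p(1)\Delta^z$, and BDG gives $\nu_p(\|\chi^1\|_\infty^p)<\infty$. ∎

### 5.5 Proof of Theorem 2.3

Write $s=p/2$, $z=z_p$, $a=1-z\le0$ and $\theta=\gamma a$. Subcriticality means $\kappa a^2<1$. Fix a functional $F(x)=(\sum_ja_jx(y_j))_+^p$ on $C[0,1]$, with a finite sum, and write $\nu(F)=\int F(\chi^1)\,\mathrm d\nu_p$. Steps 1 to 3 prove that

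$$\Delta^{-z}\int_0^tF(M^{r,\Delta})\,\mathrm dr\xrightarrow{\mathbb P}\nu(F)\,\mu_p(t). \tag{5.7}$$

Step 4 passes to the observation grid, and Step 5 restores the kernel.

We begin under $\mathbb P_0$. Let $\ell_\Delta(u)=T_\Delta\circ\vartheta_u$, so that $[u,u+\ell_\Delta(u)]$ has $A$-mass $\Delta$. By (5.6) we can let $\delta_\Delta\downarrow0$ so slowly that $\mathbb E[T_{C\Delta}^s;T_{C\Delta}>\delta_\Delta]=o(\Delta^z)$ for every $C$. Fix $K>0$, put $f=F\wedge K$, and define the random measure

$$S_\Delta(\mathrm du)=\Delta^{-z}\,\ell_\Delta(u)^s\,f(\chi_\Delta^1\circ\vartheta_u)\,\mathbf 1\{\ell_\Delta(u)\le\delta_\Delta\}\,A(\mathrm du).$$

**Step 1: a moment bound.** Choose $q\in(1,2)$ with $q\kappa a^2<1$, and put

$$\iota=qs-\psi(1-qa)=(q-1)(1-q\kappa a^2)>0.$$

We claim that, for intervals with $|J|\le1/16$,

$$\limsup_{\Delta\to0}\mathbb E_0S_\Delta(J)^q\le C|J|^{1+\iota}. \tag{5.8}$$

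Let $Z_\Delta^\delta(v)=\Delta^a(\ell_\Delta(v)\wedge\delta)^{s-1}$ and $H(\mathrm dv)=Z_\Delta^1(v)\,\mathrm dv$. If $v$ lies in the window $[u,u+\ell_\Delta(u)]$, then $\ell_\Delta(v)\ge u+\ell_\Delta(u)-v$. So, when $\ell_\Delta(u)\le1$,

$$\ell_\Delta(u)^s\le s\int_u^{u+\ell_\Delta(u)}(\ell_\Delta(v)\wedge1)^{s-1}\,\mathrm dv.$$

The points $u$ whose window contains a given $v$ have $A$-mass $\Delta$. Hence $S_\Delta(J)\le sK\,H(J+[0,\delta_\Delta])$, and it suffices to prove (5.8) for $H$ and $|J|\le1/8$. For $p=2$, $H$ is Lebesgue measure and the bound is immediate. Assume $p>2$.

For each of these points $u$, the window of mass $2\Delta$ starting at $u$ contains the window of mass $\Delta$ starting at $v$. So (2.5) gives $\Delta\,\mathbb E_0\ell_\Delta(v)^{s-1}\le\mathbb ET_{2\Delta}^s$. By Lemma 5.3,

$$\mathbb E_0(\ell_\Delta(v)\wedge1)^{p/2-1}\le C\Delta^{z_p-1}\qquad\text{for all }\Delta>0. \tag{5.9}$$

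This holds for every $p\ge2$, subcritical or not, and it is trivial for $\Delta\ge1$.

Write $\ell=\ell_\Delta\wedge1$. Ordering the points of $J$ by the value of $\ell$ gives

$$H(J)^q\le q\int_JZ_\Delta^1(v)\,H\{v'\in J:\ell(v')\le\ell(v)\}^{q-1}\,\mathrm dv.$$

We split the inner set and use the subadditivity of $x^{q-1}$. The part with $|v'-v|\le4\ell(v)$ has $H$-mass at most $8\ell(v)Z_\Delta^1(v)$. By (5.9) for the power $qp$, its expected contribution to the integrand is at most

$$C\Delta^{qa}\,\mathbb E_0\ell(v)^{qs-1}\le C\Delta^{qa+z_{qp}-1}.$$

This tends to zero, because $\iota>0$ means $z_{qp}>1-qa$.

The remaining part contributes at most the sum, over dyadic $d\le|J|$, of

$$\mathbb E_0\bigg[Z_\Delta^{d/2}(0)\Big(\int_{d\le|v|\le2d}Z_\Delta^{d/2}(v)\,\mathrm dv\Big)^{q-1}\bigg]. \tag{5.10}$$

Apply (5.5) with $r=8d$, and put $\Lambda=r^{1+\kappa}e^{\gamma\Omega_r}$. Then $Z_\Delta^{d/2}(rv)$ corresponds to $r^{s-1}\Lambda^aZ_{\Delta/\Lambda}^{1/16}(v)$, and $\mathbb E\Lambda^{qa}=r^{1-\psi(1-qa)}$. So (5.10) is at most $C_*r^\iota$, where $C_*$ is the supremum over $\Delta>0$ of (5.10) at $d=1/8$. Summing over $d$ proves (5.8), provided that $C_*<\infty$.

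To check this, realise $X$ as an independent sum $X^c+X^f$, where $X^f$ has covariance

$$\big(\log(1/|16u|)-1+|16u|\big)\,\mathbf 1\{|u|<1/16\}.$$

Both covariances are convex and decreasing on $(0,\infty)$, hence positive definite. That of $X^c$ is Lipschitz, so $X^c$ is continuous. Let $A^f$ and $Z^f$ be built from $X^f$, and use the truncation $\delta=1/16$ in both $Z$ and $Z^f$.

On $[-1,1]$ we have $e^{-\Xi}A^f\le A\le e^\Xi A^f$, where $\Xi=\gamma\sup_{[-1,1]}|X^c|+C$. This variable is independent of $X^f$ and has all exponential moments. Therefore

$$Z_\Delta^f\,\mathbf 1\{\Xi\le c\}\le e^{|a|c}Z_{\Delta e^c},\qquad Z_\Delta\le e^{|a|\Xi}Z^f_{\Delta e^\Xi}.$$

The first inequality, with $c$ large, and (5.9) show that $\sup_\Delta\mathbb E_0Z_\Delta^f<\infty$. Insert the second into (5.10) and condition on $\Xi$. The two factors depend on $X^f$ on sets at distance $1/16$, so they are independent. Jensen's inequality gives

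$$C_*\le\mathbb Ee^{q|a|\Xi}\,\big(\sup_\Delta\mathbb E_0Z_\Delta^f\big)^q<\infty.$$

**Step 2: tilted means.** Let $G=\dot B(\varphi_1)+X(\varphi_2)$ with $\varphi_1,\varphi_2\in C_c^\infty$, and put $\mathcal E=e^{G-\operatorname{Var}G/2}$. We claim that

$$\mathbb E_0[\mathcal E\,S_\Delta(J)]\to\nu(f)\,\mathbb E_0[\mathcal E\,A_\theta(J)]. \tag{5.11}$$

Weighting by $\mathcal E$ adds a Lipschitz function to $B$ and a continuous, compactly supported function $x$ to $X$. The right side is therefore $\nu(f)\int_Je^{\theta x(u)}\,\mathrm du$.

Put $\Phi(l,y)=l^sf(y/\sqrt l)$. This function is bounded and continuous on $(0,1]\times C[0,1]$. By (2.5) and the choice of $\delta_\Delta$, the left side of (5.11) is

$$\int_Je^{\gamma x(u)}\,\Delta^{-z}\,\mathbb E\,\Phi(\tilde T_\Delta,\tilde M^{0,\Delta})\,\mathrm du+o(1).$$

Here the tilde refers to the perturbed Brownian path and to the clock $e^{\gamma x(u+\cdot)}A$.

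Let $\Delta'=\Delta e^{-\gamma x(u)}$ and fix $\eta\in(0,1)$. By the uniform continuity of $x$ there is $\delta\le\eta$ with the following property. On $\{T_{2\Delta'}\le\delta\}$, for each $y\in[0,1]$, we have $\tilde T_{y\Delta}=T_{y'\Delta'}$ with $|y'-y|\le\eta$.

Now compare the pairs $(\tilde T_\Delta,\tilde M^{0,\Delta})$ and $(T_{\Delta'},M^{0,\Delta'})$, dividing their entries by $T_{2\Delta'}$ and its square root respectively. The second normalised pair is a function of $\chi_{2\Delta'}$. The first differs from it by at most $C\sqrt\eta$ plus the moduli of continuity of $\chi^1_{2\Delta'}$ and $\chi^2_{2\Delta'}$ at $\eta$. So, on $\{T_{2\Delta'}\le\delta\}$,

$$\big|\Phi(\tilde T_\Delta,\tilde M^{0,\Delta})-\Phi(T_{\Delta'},M^{0,\Delta'})\big|\le T_{2\Delta'}^s\,\omega_\eta(\chi_{2\Delta'}),$$

where $\omega_\eta\le K$ and $\omega_\eta\to0$ pointwise as $\eta\to0$. The complementary event is negligible by (5.6), since $\tilde T_\Delta\le T_{C\Delta}$.

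Apply Lemma 5.3 and let $\eta\to0$. Uniformly in $u$, the integrand tends to $e^{\gamma x(u)}e^{-z\gamma x(u)}\nu(f)=e^{\theta x(u)}\nu(f)$. This proves (5.11).

**Step 3: concentration.** We identify a limit through its behaviour under shifts, as in Shamov [26]. We then show that locality makes it a function of the noise, an idea familiar from [16].

Restrict $S_\Delta$ to $[0,\frac12]$ and let $\mathcal G=\sigma(B,X)$. By tightness, every subsequence has a further subsequence which converges $\mathcal G$-stably to a random measure $S$. By (5.8), $S$ has no atoms and the variables $S_\Delta(J)$ are asymptotically bounded in $L^q$. The variables $\mathcal E$ are total in the dual of $L^q(\mathcal G)$. So (5.11) gives

$$\mathbb E_0[S(J)\mid\mathcal G]=\nu(f)A_\theta(J). \tag{5.12}$$

Let $O_1,O_2$ be open intervals with disjoint closures, whose union has diameter less than one. We compare the joint law of the restrictions of $(\dot B,X)$ to $O_1$ and $O_2$ with the product of their laws. The two variance forms are equivalent by (2.4), because multiplication by a smooth cutoff is bounded on $L^2\oplus H^{-1/2}$. Their difference is the cross-covariance. Its kernels are smooth near $\bar O_1\times\bar O_2$, so it is Hilbert–Schmidt. Centred Gaussian laws with these two properties are equivalent, by the Feldman–Hájek theorem [8].

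Let $U_\Delta^1$ and $U_\Delta^2$ be bounded continuous functions of the restrictions of $S_\Delta$ to compact subintervals of $O_1$ and $O_2$. Since $\delta_\Delta\to0$, the variable $U_\Delta^i$ eventually depends only on the noise in $O_i$. It converges weakly in $L^2$ to $\mathbb E_0[U^i\mid\mathcal G]$, where $U^i$ is the same function of $S$.

Under the product law, $U_\Delta^1U_\Delta^2$ converges weak-$*$ in $L^\infty$ to the product of these two limits, as one sees by testing against product functions. By equivalence the same holds under $\mathbb P_0$. Hence

$$\mathbb E_0[U^1U^2\mid\mathcal G]=\mathbb E_0[U^1\mid\mathcal G]\;\mathbb E_0[U^2\mid\mathcal G].$$

Since $S$ has no atoms, we may close the gap between the two intervals. Given $\mathcal G$, the process $u\mapsto S([0,u])$ is thus continuous with independent increments, and so it is Gaussian. It is also non-negative, so it is deterministic. By (5.12), $S=\nu(f)A_\theta$. Stable convergence to a $\mathcal G$-measurable limit is convergence in probability.

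By (2.5) and Lemma 5.3, removing both truncations increases $S_\Delta(J)$ by a variable whose mean tends to $|J|\,\nu(F-f)$. Let $K\to\infty$. The measure $\Delta^{-z}F(M^{0,\Delta}\circ\vartheta_u)A(\mathrm du)$ then converges to $\nu(F)A_\theta$ in $\mathbb P_0$-probability. By stationarity, monotonicity and the continuity of the limit, this is uniform over the subintervals of any bounded interval.

Composed with $\vartheta_u$, the two sides of (5.7) are the masses which these two measures give to $(u,u+T_t\circ\vartheta_u]$. Now (2.5) and dominated convergence yield (5.7).

**Step 4: the observation grid.** We return to $\mathbb P$. Fix an integer $R\ge1$, and put $\xi_\Delta(r)=\Delta^{-z}F(M^{r,R\Delta})$ and $c=R^z\nu(F)$. By (5.7), $\xi_\Delta(r)\,\mathrm dr\to c\,\mathrm d\mu_p$ weakly on $[0,t]$, in probability. We show that

$$\Delta\sum_{0\le i<t/\Delta}\xi_\Delta(i\Delta)\xrightarrow{L^1}c\,\mu_p(t). \tag{5.13}$$

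The variables are non-negative and their means converge to $ct$, so convergence in probability suffices.

Since $\|M_r\|_p\le Cr^{z/p}$, moving each of the finitely many times in $F$ by at most $\eta\Delta$ changes $\xi_\Delta(r)$ by at most $C\eta^{z/p}$ in $L^1$, by (5.2). Hence the sum in (5.13) is close in $L^1$ to $\int_0^t\xi_\Delta(r)P(r/\Delta)\,\mathrm dr$. Here $P\ge0$ is continuous and $1$-periodic, has mean one, and is concentrated near the integers. Approximate $P$ uniformly by trigonometric polynomials. It remains to show, for each integer $j\neq0$, that $N_\Delta(0)\to0$ in probability, where

$$N_\Delta(y)=\int_0^t\xi_\Delta(r)\,e^{2\pi\mathrm ijr(1/\Delta+y)}\,\mathrm dr.$$

The idea is that a tiny dilation of time hardly changes the law of the path, but changes its phase relative to the grid. Fix $y\in\mathbb R$, and take $\varphi\in C_c^\infty$ equal to one on $[0,u_0]$. In the representation (2.6), add $\gamma^{-1}\log(1+y\Delta)\varphi$ to $X'$. By the Cameron–Martin theorem this changes the law by $o(1)$ in total variation.

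On $\{T_{t+1}\le u_0\}$ the shift replaces $M_r$ by $M_{r/(1+y\Delta)}$ at all relevant times. After a change of variables, and by the $L^1$ continuity just noted, it replaces $N_\Delta(0)$ by $N_\Delta(y)+o_{\mathbb P}(1)$. As $u_0$ is arbitrary,

$$\mathbb E[|N_\Delta(0)|\wedge1]-\mathbb E[|N_\Delta(y)|\wedge1]\to0.$$

Average over $y\sim N(0,v)$. The average of $|N_\Delta(y)|^2$ is at most

$$\int_0^t\!\!\int_0^t\xi_\Delta(r)\xi_\Delta(r')\,e^{-2\pi^2v(r-r')^2}\,\mathrm dr\,\mathrm dr'.$$

By Jensen's inequality and (5.7),

$$\limsup_{\Delta\to0}\mathbb E[|N_\Delta(0)|\wedge1]\le\mathbb E\bigg[1\wedge c\Big(\int_0^t\!\!\int_0^te^{-2\pi^2v(r-r')^2}\,\mathrm d\mu_p(r)\,\mathrm d\mu_p(r')\Big)^{1/2}\bigg].$$

The right side tends to zero as $v\to\infty$, because $\mu_p$ is continuous. This proves (5.13).

**Step 5: the kernel.** Suppose that $f_m$ is supported in $[1-R,1]$. Then $I_\Delta(f_m;i\Delta)_\pm^p$ has the form $F(M^{(i+1-R)\Delta,R\Delta})$. The shift of index affects $O(R)$ terms of (5.13), each of mean $O(\Delta)$. By Lemma 5.3 and $\zeta_p>0$, Lemma 5.1 applies. Letting $m\to\infty$ and using (5.2), we find that the limits $c_p^\pm=\lim\Delta^{-\zeta_p}\mathbb E(Y_\Delta-Y_0)_\pm^p$ exist and are finite, and that

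$$\Delta^{1-\zeta_p}\sum_{i\le t/\Delta}(\Delta_i^nY)_\pm^p\xrightarrow{L^1}c_p^\pm\,\mu_p(t). \tag{5.14}$$

The constant $c_p=c_p^++c_p^-$ is positive, since BDG bounds $\mathbb E|I_\Delta(h_\Delta)|^p$ below by a positive multiple of $\mathbb ET_{\Delta/2}^{p/2}$. Uniformity in $t$ follows from monotonicity and the continuity of $\mu_p$.

Finally, the homeomorphism $u\mapsto A(u)$ maps $A_{\theta_p}$ to $\mathrm d\mu_p$ and $A_\gamma$ to Lebesgue measure. These parameters are distinct. Mutual singularity is a shift-invariant event, so it passes from $\mathbb P_0$ to $\mathbb P$. ∎

### 5.6 Proof of Theorem 2.4

Here $z_3=1+b$ and $\zeta_3=1$. Since $\psi'(z_3)=1+\kappa+2\kappa b<3$, the derivative of $\zeta_p$ at $p=3$ exceeds $\alpha+\frac16>0$. So $\zeta_p>1$ for some subcritical $p$, and Kolmogorov's criterion gives a continuous version. Part (iii) is contained in Theorem 2.3.

*Part (i).* By Lemma 5.3, $t^{-1-b}\mathbb EM_t^3$ has a limit $-c$. By (5.14) and Lemma 5.2,

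$$C(Y;\Delta)(t)\xrightarrow{L^1}-cK_\alpha\,\mu_3(t).$$

It remains to show that $c>0$, for then $\bar\varepsilon=\frac54cK_\alpha$.

Itô's formula gives $\mathbb EM_r^3=3\,\mathbb E\int_0^{T_r}B_v\,\mathrm dv$, and hence

$$\int_0^t\mathbb EM_r^3\,\mathrm dr=3\int_0^\infty\mathbb E\big[B_v\,(t-A(v))_+\big]\,\mathrm dv.$$

In (2.6), give $B$ a drift $\lambda$ on $[0,v]$. This adds $2\lambda\rho\sqrt{u\wedge1}$ to $X_u$ for $0\le u\le v$. Take the right derivative of the Cameron–Martin formula at $\lambda=0$. The difference quotients of $(t-A(v))_+$ are bounded by $Ct$, so

$$\mathbb E\big[B_v\,(t-A(v))_+\big]=-2\gamma\rho\,\mathbb E\Big[\mathbf 1\{A(v)<t\}\int_0^v\sqrt{u\wedge1}\,A(\mathrm du)\Big].$$

Integrating in $v$ and substituting $u=T_r$ gives

$$\int_0^t\mathbb EM_r^3\,\mathrm dr=-6\gamma\rho\,\mathbb E\int_0^t\sqrt{T_r\wedge1}\,(T_t-T_r)\,\mathrm dr.$$

By (5.6) and Lemma 5.3, the right side is asymptotic to $-6\gamma\rho\,\nu_3(f)\,t^{2+b}$, where

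$$f(\chi)=\int_0^1\sqrt{\chi^2(y)}\,\big(1-\chi^2(y)\big)\,\mathrm dy.$$

The second component of a shape increases strictly from $0$ to $1$, so $\nu_3(f)>0$. Hence $c=6(2+b)\gamma\rho\,\nu_3(f)>0$.

*Part (ii).* By the definition of the shape, $\mu_3(\Delta)^{p/3}=\Delta^{\alpha p}T_\Delta^{p/2}(\chi_\Delta^3)^{p/3}$. The first part of Lemma 5.3 gives

$$\Delta^{-\zeta_p}\,\mathbb E\big[\mu_3(\Delta)^{p/3}w(T_\Delta)\big]\to\frac1{\psi'(z_p)}\,\mathbb E\int_{A(1/e)}^{A(1)}r^{-\zeta_p-1}\mu_3(r)^{p/3}\,\mathrm dr.$$

The limit is positive, and it is at most $C\,\mathbb E[A_{\theta_3}([0,1])^{p/3}A(1/e)^{-\zeta_p}]$.

Since $\theta_3<0$, the weight in (2.6) is at most one. So the $A_{\theta_3}$-masses of unit intervals have uniformly bounded moments of each order below $1/(\kappa b^2)$. This threshold exceeds $4/\kappa$, which exceeds $p_c/3$. Hölder's inequality shows that the limit is finite.

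Finally, $\mu_3(1)\le\sum_{j\ge0}A_{\theta_3}([j,j+1])\mathbf 1\{T_1>j\}$ has a finite moment of some order above $p/3$. By (5.6) and Hölder's inequality, the factor $w$ may therefore be removed. Comparison with Theorem 2.3 completes the proof. ∎
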